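# CHARACTERIZATION OF THE NORMAL LAW ALONG A SEQUENCE OF FREQUENCIES, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**0. Introduction and Summary.** Rubin [10] estimates the slope in Reiersøl's model by seeking a projection of the data whose characteristic function satisfies $\psi(2t)=\psi^3(t)\psi(-t)$. He integrates the squared defect against a weight which need only put mass near the origin, and states without proof that the integral vanishes only in the true direction. Such a weight may be carried by a single sequence, and the model assumes no moments. This suggests a question. Suppose that $X$ and a form $\sum a_jX_j$ in independent copies of $X$, with $\sum a_j^2=1$, have characteristic functions which agree along one sequence tending to zero. Must $X$ be normal?

We answer this for every finite form with at least two terms. The number of moments needed is exactly 0, 2 or 4, and is decided by a trigonometric inequality. For $(X_1+\cdots+X_m)/\sqrt m$, none is needed if $m$ is a perfect square, and four are needed otherwise. Thus Rubin's equation works, Pólya's classical one does not, and no form shorter than Rubin's works without moments.

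We then find the exact condition on Rubin's weight. Under it, his estimate converges at a polynomial rate whenever some moment of positive order is finite. Under further moment, support and nondegeneracy conditions we find its limit law, with rate at best $n^{-1/6}$. Finally, we show that finitely many moments suffice for Marcinkiewicz's theorem on two forms to hold along a sequence.

**1. Statement of the theorem.** A *null sequence* is a sequence of nonzero numbers tending to 0. Degenerate laws count as normal. Let $a_1,\dots,a_m$, $m\ge2$, be nonzero real numbers with $\sum a_j^2=1$. For a real variable $X$ with characteristic function $\psi$, put

$$D(t)=\psi(t)-\prod_j\psi(a_jt).$$

Define

$$S(u)=\sum_j(1-\cos a_ju),\qquad K(u)=S(u)-(1-\cos u).$$

The *order* $p$ of the form is

- $p=0$, if $K\ge0$ and $K$ vanishes only where $S$ does;
- $p=2$, if $K\ge0$ and $K(u)=0<S(u)$ for some $u$;
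- $p=4$, if $K$ takes a negative value.

**Theorem 1.** (i) *If $X$ is not normal and $E|X|^p<\infty$ (no condition when $p=0$), there are $c>0$ and an integer $q\ge2$ such that $|D(t)|\ge ct^{2q}$ for all small $t$. Hence, under this moment condition, $D$ can vanish on a null sequence only if $X$ is normal.*

(ii) *If $p>0$ and $w\ge0$ is a finite Borel function with $w(x)=o(x^p)$ as $x\to\infty$, there is a symmetric non-normal $X$ with $Ew(|X|)<\infty$ for which $D$ vanishes on a null sequence.*

(iii) *If $p<4$, all the $a_j$ are rational. For each $m$, only finitely many vectors $(a_1,\dots,a_m)$ have $p<4$.*

That $D\equiv0$ forces normality goes back to Pólya [8] and Linnik [5]; see [3]. Their methods, iteration and integral transforms, do not apply on an arbitrary sequence. Marcinkiewicz's comparison of cumulants [7] does apply, but requires all moments. The recent extensions of Pólya's theorem in [1] assume analytic characteristic functions. The idea of gaining moments along a sequence by Fatou's lemma is taken from Linnik's theory of $\alpha$-decompositions (see [6]), where one side of the equation is a given analytic function. Here both sides are unknown, and everything turns on the sign of their difference.

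We prove (iii) first. Write points of $\mathbb R^{m+1}$ as $\theta=(\theta_0,\theta')$, and let

$$F(\theta)=\sum_{j=1}^m(1-\cos\theta_j)-(1-\cos\theta_0),\qquad Q(\theta)=|\theta'|^2-\theta_0^2 .$$

Then $K(u)=F(u,ua)$.

Suppose that $V$ is a rational subspace containing $(1,a)$ on which $F\ge0$. Expanding at the origin, we see that $Q\ge0$ on $V$. Since $Q(1,a)=0$, the vector $(1,a)$ lies in the kernel of the form $Q|_V$; that is, $\theta_0=a\cdot\theta'$ on $V$. Every $\theta$ in this kernel has $|\theta'|=|\theta_0|=|a\cdot\theta'|$, and so is a multiple of $(1,a)$. The kernel is a rational subspace. Therefore *$a$ is rational and is determined by $V$.*

By Kronecker's theorem, the line through $(1,a)$ is dense modulo $2\pi$ in the smallest rational subspace containing it. If $K\ge0$, this subspace can serve as $V$. We may therefore write

$$a_j=n_j/N,\qquad \sum n_j^2=N^2,\qquad \gcd(n_1,\dots,n_m)=1. \tag{1}$$

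Suppose there were infinitely many distinct vectors $a^{(k)}$ with $K\ge0$. Pass to a subsequence along which each $l\in\mathbb Z^{m+1}$ is orthogonal to $(1,a^{(k)})$ either for all large $k$ or for only finitely many $k$. The vectors of the first kind form a subgroup $\Lambda$, which contains $l$ whenever it contains a nonzero multiple of $l$. Hence $\Lambda$ is the set of all integer vectors orthogonal to $V=\Lambda^\perp$.

Comparison of Fourier coefficients shows that the Haar probability measures of the circles $\mathbb R(1,a^{(k)})$ modulo $2\pi$ converge weakly to that of the torus $V$ modulo $2\pi$. They are carried by the closed set $\{F\ge0\}$, so $F\ge0$ on $V$. But $\Lambda$ is finitely generated, so $V$ contains $(1,a^{(k)})$ for all large $k$. These vectors must then coincide, a contradiction. This proves (iii).

For (i) we use the Taylor remainders

$$c_q(u)=(-1)^q\Big(\cos u-\sum_{k=0}^{q-1}\frac{(-1)^ku^{2k}}{(2k)!}\Big).$$

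We have $c_1\ge0$, $c_{q+1}''=c_q$ and $c_q+c_{q+1}=u^{2q}/(2q)!$. Consequently

$$0\le c_q(u)\le\min(u^{2q},u^{2q-2}),\qquad q\ge2. \tag{2}$$

For $q\ge3$, Taylor's formula makes $c_q(u)$ a positive multiple of $u^{2q-4}\int_0^1(1-s)^{2q-5}c_2(su)\,ds$. Since $c_2$ increases with $|u|$,

$$c_q(bu)\le b^{2q-4}c_q(u),\qquad |b|\le1,\ q\ge3. \tag{3}$$

Let $Y$ be any symmetric variable, with characteristic function $f$ and cumulants $\kappa_k$. If $q\ge2$ and $EY^{2q-2}<\infty$, then as $t\to0$,

$$\log f(t)=\sum_{k=1}^{q-1}\frac{(-1)^k\kappa_{2k}t^{2k}}{(2k)!}+(-1)^qEc_q(tY)+O(t^{2q}). \tag{4}$$

Indeed, $f=T+\rho$, where $T=1+O(t^2)$ is the even Taylor polynomial of degree $2q-2$, and $\rho=(-1)^qEc_q(tY)=O(t^{2q-2})$ by (2). Thus $\log f=\log T+\rho+O(t^2|\rho|+\rho^2)$, which gives (4).

Now take $Y=X_1-X_2$, so that $f=|\psi|^2$, and put

$$\Delta(t)=\log f(t)-\sum_j\log f(a_jt),\qquad \sigma_q=1-\sum_j a_j^{2q}.$$

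Then $\sigma_1=0$ and $\sigma_q>0$ for $q\ge2$. For small $t$, both terms of $D$ have modulus at least $1/2$, so $|\Delta|\le4|D|$. It is enough to bound $|\Delta|$ from below.

By Cramér's theorem that the independent summands of a normal variable are normal, $Y$ is not normal. A normal law is determined by its moments. So there is a least $q\ge2$ for which either $EY^{2q}=\infty$ or $\kappa_{2q}\ne0$.

*Case 1: $EY^{2q}<\infty$.* Then $\Delta(t)\sim(-1)^q\sigma_q\kappa_{2q}t^{2q}/(2q)!$, as required.

*Case 2: $EY^2<\infty$ and $EY^{2q}=\infty$.* Here $EY^{2q-2}<\infty$, and (4) gives

$$\Delta(t)=(-1)^qER_q(tY)+O(t^{2q}),\qquad R_q(u)=c_q(u)-\sum_jc_q(a_ju).$$

If $q\ge3$, then $R_q\ge0$ by (3). If $q=2$, the fourth moment is infinite, so $p\le2$ and $R_2=K\ge0$. In either event Fatou's lemma yields

$$\liminf_{t\to0}\ t^{-2q}ER_q(tY)\ge\sigma_qEY^{2q}/(2q)!=\infty. \tag{5}$$

Hence $|\Delta(t)|/t^{2q}\to\infty$.

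*Case 3: $EY^2=\infty$.* Now $p=0$ and $q=2$, and we must control the nonlinear part of the logarithm without (4). By (1), $K$ and $S$ have period $2\pi N$ and vanish only at its multiples. The ratio $K/S^2$ tends to $\sigma_2/6$ at 0. Therefore $K\ge\gamma S^2$ for some $\gamma>0$.

Put $G=ES(tY)$ and $g=1-f(t)$, so that $G-g=EK(tY)\ge0$. Since $-x-x^2\le\log(1-x)\le-x$ on $[0,1/2]$, we have for small $t$

$$\Delta(t)\ge G-g-g^2\ge EK(tY)-G^2 .$$

Choose $M$ with $P(|Y|>M)\le\gamma/4$. By $S(u)\le u^2/2$ and Schwarz's inequality,

$$G^2\le\tfrac12M^4t^4+2P(|Y|>M)\,ES^2(tY)\le\tfrac12M^4t^4+\tfrac12EK(tY).$$

Thus $2\Delta(t)\ge EK(tY)-M^4t^4$. Inequality (5), which needs no moments, gives $\Delta(t)/t^4\to\infty$. This proves (i).

For (ii), choose $u_1>0$ with $K(u_1)>0$; any small number will do. Choose $u_0>0$ with $K(u_0)<0$ if $p=4$, and with $K(u_0)=0<S(u_0)$ if $p=2$. Let

$$\epsilon=\epsilon(x)=\big(x^p(1+w(x))\big)^{-1/2}.$$

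As $x\to\infty$, we have $\epsilon x^p\to\infty$ and $\epsilon\,(1+w(x))\to0$.

Let $h$ be the characteristic function of a symmetric law with finite support and variance $v>0$. Let $D_x$ be the function $D$ of the mixture $(1-\epsilon)h(t)+\epsilon\cos xt$. We claim that for all large $x$,

$$D_x(u_0/x)<0<D_x(u_1/x). \tag{6}$$

Fix $u>0$ and put $s=vu^2/(2x^2)$. Since $h(t)=e^{-vt^2/2}+O(t^4)$,

$$D_x(u/x)=\epsilon J(\epsilon,s)+O(x^{-4}),$$

where

$$\epsilon J(\epsilon,s)=(1-\epsilon)e^{-s}+\epsilon\cos u-\prod_j\big((1-\epsilon)e^{-a_j^2s}+\epsilon\cos a_ju\big).$$

The right side vanishes at $\epsilon=0$, so $J$ is analytic. Differentiating,

$$J(0,s)=\cos u+(m-1)e^{-s}-\sum_je^{-(1-a_j^2)s}\cos a_ju.$$

In particular $J(0,0)=K(u)$. Since $\epsilon x^4\to\infty$, $D_x(u/x)$ eventually has the sign of $K(u)$ whenever $K(u)\ne0$.

There remains the point $u=u_0$ when $p=2$. Put $y_j=1-\cos a_ju_0$, so that $1-\cos u_0=\sum y_j>0$. For $0<\epsilon\le1/2$,

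$$\epsilon J(\epsilon,0)=1-\epsilon\sum_j y_j-\prod_j(1-\epsilon y_j)\le0,$$

while

$$\frac{\partial J}{\partial s}(0,0)=-\sum_j(1-a_j^2)y_j<0.$$

Hence $J(\epsilon,s)\le-cs$ for some $c>0$ and all small positive $\epsilon,s$. Since now $\epsilon x^2\to\infty$, the term $\epsilon J$ dominates the error, and (6) follows.

Begin with $h(t)=\cos t$ and repeat this mixing, with $x_1<x_2<\cdots\to\infty$. The $k$th step changes $D$ uniformly by at most $2(m+1)\epsilon(x_k)$. We may therefore choose the $x_k$ so rapidly increasing that $\sum\epsilon(x_k)(1+w(x_k))<\infty$, and that every inequality (6) keeps half its margin through all later steps.

The laws converge in total variation to a symmetric law with $Ew(|X|)<\infty$. Its function $D$ is real and continuous, and has opposite signs at $u_0/x_k$ and $u_1/x_k$. So $D$ vanishes on a null sequence. The law is not normal, because a symmetric normal law has $D\equiv0$. The theorem is proved.

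**2. Applications.** We first compute some orders. They depend only on the $|a_j|$.

*Equal coefficients.* If $|a_j|=m^{-1/2}$ and $m$ is not a square, then $p=4$ by Theorem 1(iii). This includes Pólya's form $(X_1+X_2)/\sqrt2$. If $m=N^2$, then

$$K(2N\theta)=2(N^2\sin^2\theta-\sin^2N\theta),$$

which is positive unless $\sin\theta=0$. So $p=0$. Rubin's equation is the case $a=(1,1,1,-1)/2$.

*Two terms always give $p=4$.* Otherwise (1) gives a primitive Pythagorean triple, which we may take positive. Its members are pairwise coprime and $n_2\ge3$. With $u=2\pi N/n_2$,

$$K(ku)=\cos(2\pi Nk/n_2)-\cos(2\pi n_1k/n_2).$$

These nonnegative numbers have sum zero over $k=1,\dots,n_2$. Hence $K(u)=K'(u)=0$, that is, $\cos u=\cos a_1u$ and $\sin u=a_1\sin a_1u$. As $\sin u\ne0$, this forces $a_1=1$, which is false.

*Three terms always give $p\ge2$.* If (1) holds with $m=3$, reduction modulo 4 shows that $N$ and exactly one $n_j$ are odd. Then $K(\pi N)=0$ and $S(\pi N)=2$. The value $p=2$ does occur: for $a=(2,2,-1)/3$ we find $K(6\theta)=32\sin^4\theta\cos^2\theta$.

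Rubin's equation also sharpens the Kac–Bernstein theorem. Let $X$ and $X'$ be independent, with arbitrary characteristic functions $\psi_1,\psi_2$. Suppose the joint characteristic function of $X+X'$ and $X-X'$ equals the product of the marginal ones merely at the points $(t,t)$ and $(t,-t)$, for $t$ in a null sequence. For these $t$,

$$\psi_1(2t)=\psi_1^2(t)|\psi_2(t)|^2,\qquad \psi_2(2t)=\psi_2^2(t)|\psi_1(t)|^2 .$$

Multiplying, we obtain Rubin's equation for $\psi_1\psi_2$. By Theorem 1 and Cramér's theorem, $X$ and $X'$ are normal.

We turn to Reiersøl's model [9]. One observes independent copies of

$$x=\xi\cos\alpha+e,\qquad y=\xi\sin\alpha+e',$$

where $(e,e')$ is jointly normal and independent of the non-normal variable $\xi$. Let $\psi(t,\beta)$ be the characteristic function of $x\sin\beta-y\cos\beta$. For a finite measure $\lambda$ on the line, put

$$A(t,\beta)=\psi(2t,\beta)-\psi^3(t,\beta)\psi(-t,\beta),\qquad \chi(\beta)=\int|A(t,\beta)|^2\,d\lambda(t).$$

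Define $A_n$ and $\chi_n$ in the same way from the sample characteristic function $\psi_n$. Rubin's estimate $\beta_n$ is a measurable minimizer of $\chi_n$. This function has period $\pi$, and we take the representative with $|\beta_n-\alpha|\le\pi/2$. Consider the condition

$$\lambda\{0<|t|<\delta\}>0\quad\text{for every }\delta>0. \tag{7}$$

This is Rubin's condition, except that an atom at 0 is not counted.

**Theorem 2.** (i) *Condition (7) is necessary and sufficient in order that, in every such model, $\chi$ vanish only at $\alpha$ modulo $\pi$. Under (7), $\beta_n\to\alpha$ with probability one.*

(ii) *If (7) holds and $E|\xi|^\eta<\infty$ for some $\eta>0$, then $\beta_n-\alpha=O_P(n^{-1/(4q)})$, where $q$ is given by Theorem 1 for $\xi$.*

(iii) *Suppose that (7) holds, that $\lambda$ has bounded support, and that $e\sin\alpha-e'\cos\alpha$ is nondegenerate. Suppose that $E|\xi|^r<\infty$ and that $\kappa_r$ is the first nonzero cumulant of $\xi$ of order above two. Then there is a centered nondegenerate normal $Z$ such that $n^{1/2}(\beta_n-\alpha)^r$ converges in law to $Z$ if $r$ is odd, and to $\max(Z,0)$ if $r$ is even.*

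Let $\mu_\beta$ and $\tau_\beta$ be the mean and variance of $e\sin\beta-e'\cos\beta$. Let $D$ belong to $\xi$ and to $a=(1,1,1,-1)/2$. Then

$$A(t,\beta)=\exp(2i\mu_\beta t-2\tau_\beta t^2)\,D\big(2t\sin(\beta-\alpha)\big). \tag{8}$$

If (7) fails for some $\delta$, give $\xi$ the characteristic function $\max(1-|t|/\delta,0)$. Then $\chi(\alpha+\pi/2)=0$.

Assume (7), and let $k$ be an exponent for which $|D(t)|\ge c|t|^k$ near 0. By Theorem 1 we may take $k=2q$. By (7) and (8), there are $\delta,c'>0$ such that the $L^2(\lambda)$ norm of $A(\cdot,\beta)$ over $[-\delta,\delta]$ is at least $c'|\sin(\beta-\alpha)|^k$ for every $\beta$. So $\chi$ vanishes only at $\alpha$ modulo $\pi$. Also, since $\chi_n(\beta_n)\le\chi_n(\alpha)$,

$$c'|\sin(\beta_n-\alpha)|^k\le\chi_n(\alpha)^{1/2}+\lambda(\mathbb R)^{1/2}\sup_{|t|\le\delta,\ \beta}|A_n-A|. \tag{9}$$

With probability one, $\psi_n\to\psi$ uniformly for bounded $t$ and all $\beta$ [10]. This and bounded convergence make the right side of (9) tend to zero, which proves (i).

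For (ii), the bound $E|\psi_n-\psi|^2\le1/n$ gives $E\chi_n(\alpha)\le25\lambda(\mathbb R)/n$. With $\gamma=\min(\eta/2,1)$ and $z,z'\in\mathbb R^2$,

$$|e^{iz\cdot(x,y)}-e^{iz'\cdot(x,y)}|\le2|z-z'|^\gamma|(x,y)|^\gamma,$$

and the last factor is square integrable. For bounded $z$ these functions thus have polynomial $L^2$ bracketing numbers. A class with finite bracketing entropy integral is a Donsker class [12, Theorem 19.5]. So, for bounded $t$, the process $n^{1/2}(\psi_n-\psi)$ converges weakly in the uniform norm to a continuous Gaussian process. By linearization the same is true of $n^{1/2}(A_n-A)$. The right side of (9) is therefore $O_P(n^{-1/2})$, which proves (ii).

For (iii), put $d_r=2^r-3-(-1)^r>0$. The cumulant expansion gives $D(2t)\sim d_r\kappa_r(it)^r/r!$. We may thus use (9) with $k=r$, and $z_n=n^{1/(2r)}(\beta_n-\alpha)$ is bounded in probability.

Write $\mu=\mu_\alpha$ and $\tau=\tau_\alpha$, give $L^2(\lambda)$ its real inner product, and set

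$$g(t)=e^{2i\mu t-2\tau t^2}\frac{d_r\kappa_r(it)^r}{r!},\qquad W_n=n^{1/2}A_n(\cdot,\alpha),\qquad U_n=-\frac{\langle W_n,g\rangle}{\|g\|^2}.$$

By (8) and the asymptotic equicontinuity of $n^{1/2}(A_n-A)$, uniformly for bounded $z$,

$$n\chi_n(\alpha+zn^{-1/(2r)})=\|W_n+z^rg\|^2+o_P(1)=\|g\|^2(z^r-U_n)^2+C_n+o_P(1),$$

where $C_n$ does not depend on $z$. Let $U_n^*$ be $U_n$ if $r$ is odd, and $\max(U_n,0)$ if $r$ is even. Comparing $z_n$ with a real $r$th root of $U_n^*$, we get

$$(z_n^r-U_n^*)^2\le(z_n^r-U_n)^2-(U_n^*-U_n)^2\le o_P(1).$$

It remains to see that the centered normal limit of $U_n$ is nondegenerate. Put $\zeta=e\sin\alpha-e'\cos\alpha-\mu$. The linear part of $A_n(t,\alpha)$ is the sample mean of

$$I(t,\zeta)=e^{2i\mu t}\big[e^{2it\zeta}-e^{-3\tau t^2/2}(3e^{it\zeta}+e^{-it\zeta})+3e^{-2\tau t^2}\big].$$

We have $E\,\partial_\zeta^rI(t,\zeta)=r!\,g(t)/\kappa_r$. Hence the smooth function $\zeta\mapsto\langle I(\cdot,\zeta),g\rangle$ has an $r$th derivative with nonzero mean, and is not constant. Since $\tau>0$, it has positive variance. This completes the proof.

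In the setting of (iii), then, the rate is exactly $n^{-1/(2r)}$, which is $n^{-1/6}$ when the third cumulant is nonzero. The later estimates of Spiegelman [11] and of Bickel and Ritov [2] attain $n^{-1/2}$ under their regularity conditions.

Rubin's choice of equation is essential to part (i). Suppose it is replaced by the equation of a form of positive order, such as Pólya's, and the errors are centered. Take $\xi$ from Theorem 1(ii), and let $\lambda$ be carried by the resulting null sequence. The criterion then vanishes at $\alpha+\pi/2$ as well as at $\alpha$.

The method also applies to two forms. Let $a_1,\dots,a_m$ and $b_1,\dots,b_l$ be nonzero real numbers with $\sum a_j^2=\sum b_j^2$, and now put

$$\sigma_q=\sum_j b_j^{2q}-\sum_j a_j^{2q},\qquad R_q(u)=\sum_j c_q(b_ju)-\sum_j c_q(a_ju).$$

**Theorem 3.** *Let $s\ge1$ be an integer such that $\sigma_q\ne0$ for all $q>s$. The following are equivalent.*

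(a) *If $EX^{2s}<\infty$ and $\prod\psi(a_jt)=\prod\psi(b_jt)$ on a null sequence, then $X$ is normal.*

(b) *None of the functions $R_q$, $q>s$, takes both signs.*

*Unless the $|b_j|$ are a rearrangement of the $|a_j|$, the hypothesis on $\sigma_q$ and condition (b) both hold for all large $s$.*

Assume (b), and let $X$ be as in (a). With $Y$ and $f$ as before,

$$\Delta(t)=\sum_j\log f(b_jt)-\sum_j\log f(a_jt)$$

vanishes on a null sequence. Suppose there is a least $q$ with $EY^{2q}=\infty$. Then $q>s$, and by (4),

$$\Delta(t)=\Pi(t)+(-1)^qER_q(tY)+O(t^{2q}),$$

where $\Pi$ is a polynomial of degree at most $2q-2$. By (2) and dominated convergence, $ER_q(tY)=o(t^{2q-2})$. Hence $\Pi\equiv0$. Fatou's lemma, applied to $|R_q|$ as in (5), now gives $|\Delta(t)|/t^{2q}\to\infty$, a contradiction.

So all moments are finite, and we may finish as in [7]. Every Taylor coefficient of $\Delta$ vanishes, whence $\kappa_{2q}=0$ for $q>s$. The Taylor series of $f$ is then that of the exponential of a polynomial. It converges everywhere, and so represents the characteristic function $f$. By Marcinkiewicz's theorem that such a polynomial has degree at most two, $Y$ is normal. Therefore $X$ is normal.

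Conversely, suppose $R_q(u_0)<0<R_q(u_1)$ for some $q>s$ and $u_0,u_1>0$. For $L\ge2$, let $\nu$ put mass $\frac12L^{-(2q-1)k}$ at each of the points $\pm L^k$, $k\ge1$. Its moment of order $2q-2$ is finite, and that of order $2q$ is infinite. By (2), for fixed $u$ and uniformly in $k$,

$$\int R_q(uL^{-k}y)\,d\nu(y)=L^{-(2q-1)k}\big(R_q(u)+O(1/L)\big), \tag{10}$$

because the atoms at $\pm L^j$ contribute $O(L^{-|j-k|})$ to the bracket. Fix $L$ so large that the bracket has the sign of $R_q(u)$ for $u=u_0,u_1$.

Let $\nu'$ be a signed measure with an even polynomial density on $[-1,1]$ and with the same moments of orders $0,\dots,2q-2$ as $\nu$. For small $\eta>0$, the measure $N(0,1)+\eta(\nu-\nu')$ is a symmetric probability law. It is not normal, and its moments through order $2q-2\ge2s$ are those of $N(0,1)$. Applying (4) to its characteristic function $\psi$, we obtain

$$\sum_j\log\psi(b_jt)-\sum_j\log\psi(a_jt)=(-1)^q\eta\int R_q(ty)\,d\nu(y)+O(t^{2q}).$$

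By (10), this has opposite signs at $u_0L^{-k}$ and $u_1L^{-k}$ for all large $k$. It therefore vanishes on a null sequence, and (a) fails.

For the last assertion, cancel the absolute values common to the two lists. After relabelling, and interchanging the lists if necessary, we have $|b_1|>\max|a_j|$. For all large $q$, $\sum(a_j/b_1)^{2q-4}<1$. Then $\sigma_q>0$, and $R_q\ge0$ by (3).
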